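\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,centering]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\di}{\operatorname{div}}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}

\title{Longest shortest fences without convexity:\\ perforated balls and sharp local bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We maximize, over domains of given volume which need not be convex, the least relative perimeter of a subset with volume fraction $c$. In every dimension $d\ge2$ the ball is a local maximizer for the $L^1$ distance if and only if $c=1/2$. For small $s=|c-1/2|$, the largest gain over the ball among open sets $L^1$-close to a ball has order $s^3$ for $d=2$, $s^3/|\log s|$ for $d=3$, and $s^d$ for $d\geq4$. The examples are balls with many small holes, arranged as an iterated laminate. In dimensions two and three no spherical shell reaches this order. We also prove that the disk is a strict $L^1$-local maximizer for partitions into three equal areas.
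\end{abstract}

\section{Introduction}

P\'olya's fence problem was settled in \cite{EFKNT}: no planar convex set is harder to bisect than the disk of the same area. To state the general question, let $\Omega\subset\R^d$, $d\ge2$, be bounded and open. For $c\in(0,1)$, and for positive fractions $\mathbf c=(c_1,\dots,c_n)$ with sum one, set
\begin{align*}
I(\Omega,c)&=\inf\{\Per_\Omega(\omega):\omega\subset\Omega,\ |\omega|=c|\Omega|\},\\
PI(\Omega,\mathbf c)&=\inf\Big\{\sum_{i=1}^n\Per_\Omega(\omega_i):(\omega_i)\text{ partition of }\Omega,\ |\omega_i|=c_i|\Omega|\Big\}.
\end{align*}
Let $B_r$ be the ball of radius $r$ centered at the origin, $B=B_1$ and $v_d=|B|$.

Bogosel and Oudet \cite{BO} maximize these quantities under the constraint $|\Omega|=v_d$. They prove that maximizers exist among convex sets, and their computations over star-shaped sets return the ball, as do the later experiments of \cite{HLW}. Their Conjecture 4.1 names the ball as the maximizer for all fractions. Convexity appears in their conclusions but not in the statement of the conjecture, and their Remark 2.2 raises the question of removing it. The closest earlier results are the following.
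\begin{itemize}[topsep=0pt,noitemsep]
\item For planar convex sets, the case $c=1/2$ is solved in \cite{EFKNT} and small areas are treated in \cite{Berry}. Sets with two axes of symmetry and smooth perturbations of the disk are treated in \cite{WW}.
\item For $d=2$ and $c=1/2$, central symmetry can replace convexity \cite[Proposition 5.1]{EFKNT}.
\item For a fixed smooth $\Omega$, the expansion of $I(\Omega,c)$ as $c\to0$ is governed by the largest mean curvature of $\partial\Omega$ \cite{Fall}. One can read from it that a fixed spherical shell beats the ball of equal volume when $c$ is small enough.
\end{itemize}

This article determines what remains of the optimality of the ball when every open set close to it is allowed. Closeness is measured by
\[\A(\Omega)=\min_{x\in\R^d}|\Omega\,\triangle\,(x+B)|,\]
so holes, cracks and long tails are all admissible. Throughout, $s=|c-1/2|$ and
\[
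g_d(s)=s^d\gamma_d(s),\qquad \gamma_2(s)=s,\qquad \gamma_3(s)=\frac1{|\log s|},\qquad \gamma_d(s)=1\ \ (d\ge4),
\]
with $g_d(0)=0$. We obtain the following results.
\begin{itemize}[topsep=0pt,noitemsep]
\item For every $c\ne1/2$ a shell with a small cavity beats the ball. For every number of cells, the same happens on a nonempty open set of fractions $\mathbf c$ (Theorem \ref{thm:shell}). Thus the conjecture is false without a geometric hypothesis.
\item There are positive constants $\eta,s_0,\kappa,C$, depending only on $d$, such that for $s\le s_0$
\begin{equation}\label{eq:main}
\kappa\, g_d(s)\ \le \sup_{|\Omega|=v_d,\ \A(\Omega)\le\eta} I(\Omega,c)-I(B,c)\ \le\ C\,g_d(s)
\end{equation}
(Theorems \ref{thm:lower} and \ref{thm:upper}). For $c=1/2$ the ball is a strict local maximizer, with a loss at least proportional to $\A(\Omega)^2$.
\item In the plane, the same strict local maximality holds for $\mathbf c=(1/3,1/3,1/3)$ (Theorem \ref{thm:three}).
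\end{itemize}
The upper bounds are local: we make no claim about sets far from a ball. Our examples are not convex, so they do not contradict the convex form of the conjecture.

{\bf Outline and methods.} Section \ref{sec:theory} contains two tools. The first measures what a fence pays for passing near the center of the ball. The second is a perforation of $\R^d$ which removes a volume fraction comparable to $\delta$ while lowering the cost of fences, in all directions, by a fraction at most $\delta$. It adapts sequential lamination, a standard device in the theory of composites (see \cite[Chapter 9]{Milton}, and \cite{dBH} for nonlinear laminates of high rank). Section \ref{sec:examples} constructs the examples. Section \ref{sec:upper} proves the upper bounds by averaging over a family of fences, with an origin chosen as in the Szeg\H{o}--Weinberger argument \cite{W}. Section \ref{sec:shells} shows that shells are not optimal when $d=2,3$ and $s>0$ is small.

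Unless stated otherwise, $\kappa$ and $C$ are positive constants depending only on $d$, which may change from line to line. Standard facts on sets of finite perimeter can be found in \cite{AFP}.

\section{Theoretical aspects}\label{sec:theory}

\subsection{Minimal relative perimeter sets in the ball}

Write $x=(y,x_d)$, and let $J(v)$ be the least relative perimeter in $B$ of a set of volume $v$. Up to rotations, the minimizers are exactly the sets
\[E_t=\{x\in B: x_d>t(1+|x|^2)/2\},\qquad |t|<1,\]
which are bounded by caps orthogonal to $\partial B$ (see \cite{BM} and \cite[Theorem 9.26]{Ritore}). The function $J$ is smooth on $(0,v_d)$, and $J'(|E_t|)=(d-1)t/\sqrt{1-t^2}$ is the mean curvature of the cap. Since $I(\Omega,c)=I(\Omega,1-c)$, we assume $c\le1/2$ in all proofs. If $|E_t|=cv_d$, then $t\geq0$ is comparable to $s$ when $s$ is small.

The effect of a dilation is given by
\begin{equation}\label{eq:scale}
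\frac{d}{d\ell}\Big[\ell^{d-1}J(\ell^{-d}v)\Big]=\ell^{d-2}\big((d-1)J(v')-d\,v'J'(v')\big)>0,\qquad v'=\ell^{-d}v<\frac{v_d}2 .
\end{equation}
Indeed, for $t>0$ the set $E_t$ is strictly contained in the spherical sector over its cap, which has volume $(d-1)J/(dJ')$. As $v'\to v_d/2$, the bracket on the right tends to $(d-1)v_{d-1}$.

For $E\subset B$ we write $P(E)=\Per_B(E)$, and $P(E;A)$ for the part of this perimeter lying in $A$.

\begin{prop}\label{prop:center}
If $t>0$ is small enough, then every $E\subset B$ of finite perimeter with $|E|=|E_t|$ satisfies
\[P(E)-P(E_t)\ \ge\ \kappa\,\gamma_d(t)\,P(E;\overline B_{t/8}).\]
\end{prop}

\emph{Proof:} {\bf Step 1: Reductions.} For small $\kappa$, the claim is a lower bound for a perimeter with a positive radial weight. Spherical symmetrization preserves the volume and does not increase the perimeter in any rotation invariant Borel set \cite{CPS}. We may therefore assume that $E$ is spherically symmetric about $e_d$. Its trace on $\partial B$ is then a cap $\{x_d>h\}$.

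Put $\Delta=P(E)-P(E_t)\ge0$. If $\Delta$ exceeds a fixed positive constant, then $P(E)\le C\Delta$ and we are done. If $t\to0$ and $\Delta\to0$, a subsequence of the sets converges strictly in $BV(B)$ to a half-ball. Traces are continuous for this convergence, so $h\to0$. Hence we may assume that $|h|$ is as small as we wish.

{\bf Step 2: Comparison with a cap.} For small $(h,k)$, let $u(y)$, $|y|\le1$, satisfy $\nabla u/\sqrt{1+|\nabla u|^2}=ky$ and $u=h$ on $\{|y|^2=1-h^2\}$. Its graph is spherical or flat. The set $F=B\cap\{x_d>u(y)\}$ has the same trace as $E$. Up to terms of order three in $(h,k)$ we have $u=h+k(|y|^2-1)/2$ and
\[
|F|=\frac{v_d}2-v_{d-1}\Big(h-\frac k{d+1}\Big),\qquad
P(F)=v_{d-1}\Big(1-\frac{d-1}2h^2+\frac{d-1}{2(d+1)}k^2\Big).
\]
The equation $|F|=|E_t|$ defines a smooth function $k=t+(d+1)(h-t)+O(h^2+t^2)$. With this choice, $\partial_h^2P(F)=d(d-1)v_{d-1}$ at $h=t=0$. The minimum in $h$ is reached at $h=t$, where $F=E_t$. Thus $P(F)\ge P(E_t)+\kappa(h-t)^2$.

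Let $\nu$ be the inner normal of $E$ and $\Sigma=\partial^*E\cap B$. The unit field $X=(-ky,\sqrt{1-k^2|y|^2})$ has constant divergence and equals the inner normal of $F$ on the graph. As $E$ and $F$ have the same volume and trace, $\int_\Sigma X\cdot\nu=P(F)$. Consequently
\begin{equation}\label{eq:excess}
\Delta\ge\tfrac12\mathcal E+\kappa(h-t)^2,\qquad\text{where } \mathcal E=\int_\Sigma|\nu-X|^2 .
\end{equation}
Since $X_d\geq3/4$, we also have
\begin{equation}\label{eq:nud}
\nu_d\ge\tfrac12-|\nu-X|^2 .
\end{equation}

{\bf Step 3: The case $|h-t|\ge t/(4d)$.} Take a smooth $\vartheta(y)\in[0,1]$, equal to one for $|y|\le t$ and to zero for $|y|\geq 2t$. The field $\vartheta e_d$ is divergence free, so comparison with $F$ gives $\int_\Sigma\vartheta\nu_d=\int\vartheta\,dy\le Ct^{d-1}$. By \eqref{eq:nud}, $P(E;\overline B_t)\le Ct^{d-1}+2\mathcal E$. As $\gamma_d(t)t^{d-1}\le t^2$, the claim follows from \eqref{eq:excess}.

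{\bf Step 4: The case $|h-t|\le t/(4d)$.} Here $u(0)=t/2-\frac{d-1}2(h-t)+O(t^2)$, so $u\ge t/4$ for $|y|\le t$. We prove an inequality of Hardy type on $\Sigma$. With $\rho=(t^2+|y|^2)^{1/2}$ and $|y|\le1$, set
\[
\Phi=2-\rho\ \ (d=2),\qquad \Phi=\log(4/\rho)\ \ (d=3),\qquad \Phi=\rho^{3-d}\ \ (d\ge4).
\]
The function $-\sum_i\partial_{y_i}^2\Phi$ equals $t^2\rho^{-3}$, $2t^2\rho^{-4}$ and $(d-1)(d-3)t^2\rho^{-4}\Phi$, respectively. Hence the field $\mathbf b=-\nabla\log\Phi$ and its divergence $\Lambda$ satisfy
\[
|\mathbf b|^2\le\Lambda\le Ct^{-2},\qquad \Lambda\ge\kappa\gamma_d(t)t^{-2}\quad\text{for }|y|\le t .
\]
Let $\zeta=x_d-u(y)$ and $T(\zeta)=t^2\zeta^2/(t^2+\zeta^2)$, so that $T\le t^2$ and $T'^2\le4T$. The field
\[Y=T(\zeta)\Lambda\,e_d-T'(\zeta)\,(\mathbf b,\ \mathbf b\cdot\nabla u)\]
is divergence free and vanishes on the graph of $u$. Comparison with $F$ gives $\int_\Sigma Y\cdot\nu=0$. The vector $(\mathbf b,\mathbf b\cdot\nabla u)$ is orthogonal to $X$ and has norm at most $2\sqrt\Lambda$. Using \eqref{eq:nud} and $T\Lambda\le C$, we obtain
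\[
\frac12\int_\Sigma T\Lambda\le C\mathcal E+4\Big(\int_\Sigma T\Lambda\Big)^{1/2}\mathcal E^{1/2},
\]
and therefore $\int_\Sigma T\Lambda\le C\mathcal E$. On $\overline B_{t/8}$ we have $\zeta\le-t/8$, so $T\Lambda\ge\kappa\gamma_d(t)$ there. Now \eqref{eq:excess} concludes the proof. \hfill$\square$

\subsection{Efficient periodic perforations}

Lower bounds for fences in a perforated domain will come from divergence free fields which avoid the holes. We say that a closed set $H$ \emph{carries} $\mathcal K\subset\overline B$ \emph{with bound} $M$ if the following holds. For every $\xi\in\mathcal K$ there is a smooth skew-symmetric matrix field $\Psi$ on $\R^d$, bounded uniformly in $\xi$, such that
\[Z=\xi+\di\Psi\quad\text{satisfies}\quad |Z|\le M\ \text{ in }\R^d,\qquad Z=0\ \text{ on }H .\]
Note that $\di Z=0$.

\begin{prop}\label{prop:perf}
There is $r_*\in(0,1/8)$, depending only on $d$, with the following property. For every $\delta\in(0,1)$ there is a periodic union $H$ of closed balls of radius $r_*$, centered at points of $\mathbb Z^d$, which has density at least $\kappa\delta$ and carries $\overline B_{1-\delta}$ with bound $1$.
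\end{prop}

The order is optimal, since averaging $|Z|$ shows that the density is at most $\delta$.

\smallskip
\emph{Proof:} {\bf Step 1: The full lattice.} Given $\varepsilon>0$, choose $r_*$ and a smooth $\chi$ which vanishes on $[0,r_*]$, equals one on $[1/4,\infty)$, and satisfies $0\le r\chi'(r)\le\varepsilon$. For $\Psi^\xi=(\xi\otimes x-x\otimes\xi)/(d-1)$ we have $\di\Psi^\xi=\xi$ and
\[\di\big(\chi(|x|)\Psi^\xi\big)=\chi\xi+\frac{|x|\chi'}{d-1}\,\xi^\perp,\]
where $\xi^\perp$ is the part of $\xi$ orthogonal to $x$. The norm of this field is at most $(1+\varepsilon)|\xi|$. Summing the integer translates of $(\chi-1)\Psi^\xi$, we see that $\mathbb Z^d+\overline B_{r_*}$ carries $\overline B_{1/(1+\varepsilon)}$ with bound $1$.

{\bf Step 2: One lamination.} Suppose that a periodic union $H$ of these balls has density $\varphi$ and carries $\mathcal K$ with bound $M\ge1$. Let $n\in\mathbb Z^d\setminus\{0\}$ and $\varepsilon>0$. We claim that a periodic union $H'\subset H$, of density at least $(1/2-2\varepsilon)\varphi$, carries
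\begin{equation}\label{eq:lam}
\mathcal K'=\{\xi:\ \xi-\tau\in\mathcal K\text{ and }|\xi+\tau|\le1\text{ for some }\tau\perp n\}
\end{equation}
with bound $M+\varepsilon$.

Take smooth $1$-periodic functions $\alpha,\beta$ such that $0\le\alpha\le1$, $\alpha=1$ on an interval of length $1/2-\varepsilon$, $|\beta'|\le1$, and $\beta'=1$ on the support of $\alpha$. We evaluate them at $n\cdot x/L$, where $L$ is a large integer. Let $H'$ consist of the balls of $H$ on which $\alpha\equiv1$. For large $L$ it has the required density. If $\Psi$ and $Z$ correspond to $\xi-\tau$, put
\[\Psi'=\alpha\Psi-\frac{L\beta}{|n|^2}(\tau\otimes n-n\otimes\tau).\]
Then
\[\xi+\di\Psi'=\alpha Z+(1-\alpha)(\xi-\beta'\tau)+\frac{\alpha'}L\Psi n .\]
This field vanishes on $H'$. Since $|\xi\pm\tau|\le1$, its norm is at most $M+O(1/L)$, which proves the claim.

{\bf Step 3: Iteration.} Fix a large integer $j_0$. By Step 1, the full lattice, with a suitable $r_*$, carries $\mathcal K_{j_0}=\{1-|\xi|^2\ge2^{-j_0}\}$ with bound $1$. Given $N>j_0$, apply Step 2 successively for $j=j_0+1,\dots,N$ with
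\[n_j=(j,1,0,\dots,0),\]
and let $\mathcal K_j$ be obtained from $\mathcal K_{j-1}$ by \eqref{eq:lam}. Taking $\varepsilon$ small at each step, we get a set $H$ of density at least $\kappa2^{-N}$ which carries $\mathcal K_N$ with bound $1+2^{-N}$.

We show that $\mathcal K_N$ contains every $\xi_N$ with $1-|\xi_N|^2=2^{2-N}$. Define $\xi_{j-1}=\xi_j-\tau_j$ downward from $j=N$ as follows. Put $\delta_j=1-|\xi_j|^2$, and let $\pi_j$ be the orthogonal projection on $n_j^\perp$.
\begin{itemize}[topsep=0pt,noitemsep]
\item If $|\pi_j\xi_j|\le j^{-3}$, call the level $j$ \emph{blocked} and take $\tau_j=0$.
\item Otherwise let $\tau_j$ be the positive multiple of $\pi_j\xi_j$ with $|\xi_j+\tau_j|=1$. Then $|\tau_j|\le j^3\delta_j/2$ and $\delta_{j-1}=2\delta_j-2|\tau_j|^2$.
\end{itemize}
By induction $0<\delta_j\le2^{2-j}$ and $|\tau_j|\le j^32^{1-j}$, and at an unblocked level
\[\delta_{j-1}\ge2\delta_j\,(1-j^62^{-j}).\]

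At most one level is blocked. Indeed, suppose that $i<j$ both are. Then $|\xi_i-\xi_j|\le\sum_{l>i}l^32^{1-l}\le i^{-3}$. So $\xi_i$, whose norm is at least $1/2$, lies within $2i^{-3}$ of both lines $\R n_i$ and $\R n_j$. These lines make an angle of at least $\arctan\frac1{i^2+i+1}$, which is a contradiction if $j_0$ is large. It follows that
\[\delta_{j_0}\ge2^{2-N}\,2^{N-j_0-1}\prod_{j>j_0}(1-j^62^{-j})\ge2^{-j_0}.\]
Thus $\xi_{j_0}\in\mathcal K_{j_0}$, and \eqref{eq:lam} gives $\xi_j\in\mathcal K_j$ for all $j\le N$.

Multiplying the fields by constants, we conclude that $H$ carries with bound $1$ the closed ball of radius $\sqrt{1-2^{2-N}}/(1+2^{-N})\ge1-2^{3-N}$. It remains to take the smallest $N>j_0$ with $2^{3-N}\le\delta$. \hfill$\square$

\section{Domains which beat the ball}\label{sec:examples}

\subsection{Spherical shells}

Let $S_r=B\setminus\overline B_r$, and let $\widehat S_r$ be its dilate of volume $v_d$.

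\begin{thm}\label{thm:shell}
For every $c\ne1/2$ we have $I(\widehat S_r,c)>I(B,c)$ when $r>0$ is small enough. For every $n\ge2$ there are $r>0$ and a nonempty open subset of the simplex of fractions on which $PI(\widehat S_r,\mathbf c)>PI(B,\mathbf c)$.
\end{thm}

\emph{Proof:} Let $c$ range over a compact interval in $(0,1/2)$, on which the constants in this proof may depend. We claim that $I(S_r,c)\ge J(c|S_r|)$ for small $r$. Otherwise, along a sequence $r\to0$ there are $c_r$ and $E^r\subset S_r$ with
\[|E^r|=c_r|S_r|,\qquad \Per_{S_r}(E^r)<J(|E^r|).\]
Since $P(E^r)\le J(|E^r|)+Cr^{d-1}$, a subsequence converges in $L^1$ to a rotation of some $E_t$ with $t>0$. This limit misses a ball $B_{2\rho}$.

Let $m(\ell)=|E^r\cap B_\ell|$ and $P_\ell=P(E^r;B_\ell\setminus\overline B_r)$. Then $m(2\rho)\to0$. For almost every $\ell\in(\rho,2\rho)$, the set $E^r\setminus B_\ell$ gives
\[J(|E^r|-m(\ell))\le\Per_{S_r}(E^r)-P_\ell+m'(\ell),\qquad\text{hence}\qquad P_\ell<m'(\ell)+Cm(\ell).\]
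In particular $m>0$ on $(\rho,2\rho)$. The relative isoperimetric inequality outside a ball, whose constant is scale invariant, yields $\kappa m^{1-1/d}\le P_\ell+m'\le2m'+Cm$. For small $r$ this gives $(m^{1/d})'\ge\kappa$ on $(\rho,2\rho)$, contradicting $m(2\rho)\to0$.

With $\ell=(1-r^d)^{-1/d}$, the claim reads $I(\widehat S_r,c)\ge\ell^{d-1}J(\ell^{-d}cv_d)$. By \eqref{eq:scale} this exceeds $J(cv_d)$, uniformly on the interval for fixed $r$.

For partitions, note that $PI(\widehat S_r,\mathbf c)\ge2I(\widehat S_r,c_1)$. Placing the cells of index $i\ge3$ as small balls outside an optimal cap gives
\[PI(B,\mathbf c)\le2I(B,c_1)+C\sum_{i\ge3}c_i^{1-1/d}.\]
The second statement follows by taking $c_3,\dots,c_n$ small. \hfill$\square$

\subsection{Perforated balls}

\begin{thm}\label{thm:lower}
For every sufficiently small $s=|c-1/2|>0$ there is a smooth connected domain $\Omega$, which is a ball with finitely many disjoint closed balls removed, such that
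\[|\Omega|=v_d,\qquad\A(\Omega)\le Cs^d,\qquad I(\Omega,c)\ge I(B,c)+\kappa\,g_d(s).\]
\end{thm}

\emph{Proof:} {\bf Step 1: Construction.} Let $|E_t|=cv_d$ and $r=t/16$. A set whose volume is within $|B_r|$ of $cv_d$ has the volume of some $E_{t'}$ with $t/2\le t'\le2t$. By Proposition \ref{prop:center} there is $\delta=\kappa\gamma_d(t)\in(0,1)$ such that
\begin{equation}\label{eq:weighted}
P(E)-\delta P(E;\overline B_r)\ge J(|E|)\qquad\text{whenever }\big||E|-cv_d\big|\le|B_r| .
\end{equation}
Take $H$ from Proposition \ref{prop:perf} for this $\delta$. Let $\Omega_\varepsilon$ be $B$ minus those balls of $\varepsilon H$ which are contained in $B_r$. As $\varepsilon\to0$ we have $|\Omega_\varepsilon|\to v_d-z$, where $\kappa g_d(s)\le z\le|B_r|$.

{\bf Step 2: Homogenization.} We claim that
\begin{equation}\label{eq:hom}
\liminf_{\varepsilon\to0}I(\Omega_\varepsilon,c)\ge J\big(c(v_d-z)\big).
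\end{equation}
Take $\omega_\varepsilon\subset\Omega_\varepsilon$, of fraction $c$, whose relative perimeters converge to this liminf along a sequence. The liminf is finite, as flat cuts show.

The balls concentric with the holes and of twice their radius are disjoint. Add a hole to $\omega_\varepsilon$ whenever $\omega_\varepsilon$ fills at least half of the shell between these two radii, and call the result $E^\varepsilon$. The trace inequality and the relative isoperimetric inequality in a shell give $P(E^\varepsilon)\le C\Per_{\Omega_\varepsilon}(\omega_\varepsilon)$. Along a subsequence, $E^\varepsilon\to E$ in $L^1$, and the restrictions of $|D1_{E^\varepsilon}|$ to $\Omega_\varepsilon$ converge weakly in $B$ to a measure $\mu$. Moreover,
\[c(v_d-z)\le|E|\le c(v_d-z)+z.\]

Let $|\xi|\le1-\delta$, let $Z$ be the corresponding field, and put $Z_\varepsilon=Z(\cdot/\varepsilon)$. Since $\Psi$ is bounded, $Z_\varepsilon\to\xi$ weakly-$*$ in $L^\infty$. For $0\le\psi\in C_c^\infty(B)$ we use that $Z_\varepsilon$ is divergence free and vanishes on the closed holes:
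\[
\int_{\Omega_\varepsilon}\psi\,d|D1_{E^\varepsilon}|\ge\int_B\psi\,Z_\varepsilon\cdot dD1_{E^\varepsilon}=-\int_{E^\varepsilon}Z_\varepsilon\cdot\nabla\psi\ \longrightarrow\ \int_B\psi\,\xi\cdot dD1_E .
\]
Thus $\mu\ge\xi\cdot D1_E$ for all such $\xi$, which means that $\mu\ge(1-\delta)|D1_E|$. Outside $\overline B_r$, lower semicontinuity gives $\mu\ge|D1_E|$. By \eqref{eq:weighted}, $\mu(B)\ge J(|E|)$. Since $|E|<v_d/2$ and $J$ increases on $(0,v_d/2)$, \eqref{eq:hom} follows.

{\bf Step 3: Dilation.} Dilate $\Omega_\varepsilon$ to volume $v_d$. The ratios tend to $\ell=(1-z/v_d)^{-1/d}$, and \eqref{eq:scale} gives
\[\ell^{d-1}J(\ell^{-d}cv_d)\ge J(cv_d)+\kappa z.\]
Any small enough $\varepsilon$ therefore gives the required domain. Its asymmetry is at most $C|B_r|\le Cs^d$. \hfill$\square$

\section{Upper bounds near the ball}\label{sec:upper}

\subsection{The case of one phase}

\begin{thm}\label{thm:upper}
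There is $\eta>0$, depending only on $d$, such that every bounded open $\Omega\subset\R^d$ with $|\Omega|=v_d$ and $\A(\Omega)\le\eta$ satisfies
\[I(\Omega,c)\le I(B,c)+Cg_d(s)-\kappa\,\A(\Omega)^2\qquad\text{for }s=|c-1/2|\le\eta .\]
\end{thm}

Averaging over flat cuts gives a bound of the right kind, but these cuts enclose the wrong volume. We correct the volume in two stages. A smooth bending removes almost all of the error. The rest is removed in one of two small patches, inside which we pay for the whole surface regardless of the holes of $\Omega$.

\smallskip
\emph{Proof:} {\bf Step 1: Notation.} Put the origin at a minimum point of $x_0\mapsto\int_\Omega|x-x_0|\,dx$, so that $\int_\Omega x/|x|\,dx=0$. If $x_0+B$ realizes $\A(\Omega)$, then
\[\kappa\min(|x_0|,1)\le\Big|\int_{x_0+B}\frac x{|x|}\,dx\Big|\le\A(\Omega).\]
Hence $|\Omega\triangle B|\le C\A(\Omega)$. Set
\[
f=1_\Omega-1_B,\qquad w(x)=\min\Big\{\Big|\frac1{|x|}-1\Big|,\frac12\Big\},\qquad D=\int|f|\,w .
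\]
Then $\int f=0$ and $D\le C\A(\Omega)$. Since $\int|f|\le C\ell+CD/\ell$ for $0<\ell<1$, we also have $\A(\Omega)^2\le CD$. If $D=0$, then $\Omega\subset B$ and there is nothing to prove.

Let $|E_t|=cv_d$, $p=J'(cv_d)$ and $\sigma=t+\sqrt D$. We fix a small $\varepsilon>0$, to be chosen at the end. Constants $C_\varepsilon$ and $O(\cdot)$ may depend on it, and $o(1)$ refers to $\sigma\to0$ with $\varepsilon$ fixed. A bar denotes the mean over $e\in S^{d-1}$. Finally,
\[\lambda=\frac{(d-1)v_{d-1}}{dv_d},\qquad r_0=(2/3)^{1/(d+1)},\qquad r_1=\frac{1+r_0}2 .\]
Note that $\int_{B_{r_1}}|f|\le CD$.

Let $G(r)=(1+r^2)/2$ for $r\le1$ and $G(r)=r$ for $r\geq1$. The set $\omega_e^0=\{x\cdot e>tG(|x|)\}$ meets $B$ in a rotation of $E_t$. It is the epigraph of a function $u_0(|y|)$, where $y$ now denotes the projection of $x$ on $e^\perp$. On $[0,1]$ we have $|u_0|+|u_0'|\le Ct$.

Let $\Pi(x)$ be the proportion of directions $e$ with $x\in\omega_e^0$. By the coarea formula, the mean of the measures $\HH^{d-1}$ on $\partial\omega_e^0$ has, at $r=|x|\ge1/2$, the density
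\[
W_0=\frac\lambda r(1-z^2)^{\frac{d-3}2}\sqrt{1-2ztG'+t^2G'^2},\qquad z=\frac{tG(r)}r .
\]
The radial function $\mathcal F=W_0-p\Pi$ converges to $\lambda/r$ in $C^1([1/2,1])$ as $t\to0$. For $r\ge1$, the function $\Pi$ is constant and $W_0=\lambda(1-t^2)^{(d-2)/2}/r$. Therefore
\begin{equation}\label{eq:F}
\mathcal F(1)=\lambda+o(1),\qquad \mathcal F(r)-\mathcal F(1)=(\lambda+o(1))\Big(\frac1r-1\Big)\quad\text{uniformly for }r\ge\frac12 .
\end{equation}

{\bf Step 2: The volume error.} For $\theta\in S^{d-1}$ put
\[q(\theta)=\int_{|r-1|<D^{1/4}}f(r\theta)\,r^{d-1}dr .\]
The mass of $|f|$ outside this layer is $O(D^{3/4})$. Hence the spherical harmonics of $q$ of degrees $0$ and $1$ are $o(\sqrt D)$. Write $q=q_+-q_-$, where $q_+\geq0$ comes from $r\geq1$ and $q_-\geq0$ from $r<1$. On each ray, a given mass contributes least to $D$ when it is adjacent to $r=1$. Thus
\begin{equation}\label{eq:q}
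\int_{S^{d-1}}q^2\le\int_{S^{d-1}}(q_+^2+q_-^2)\le(2+o(1))D .
\end{equation}
Inside the layer, $\omega_e^0$ differs from a half-space only over a band of directions of measure $O(t)$. By the Cauchy--Schwarz inequality,
\[m(e):=\int_{\omega_e^0}f=\int_{\{\theta\cdot e>0\}}q+o(\sqrt D)\qquad\text{uniformly in }e .\]

The hemispherical transform on the right multiplies harmonics of degree $k$ by a number $\mu_k$. By the Funk--Hecke formula \cite[Section 3.4]{Groemer}, $\mu_k=0$ for even $k\ge2$, $\mu_1=v_{d-1}$, and $\mu_{k+2}=-\frac k{k+d}\mu_k$ for odd $k$. In particular $|\mu_k|\le v_{d-1}/(d+1)$ for $k\ge2$.

Let $a(e)$ be the part of this transform of degrees $3,\dots,K$. The remaining tail is bounded pointwise by $\|q\|_2$ times the $L^2$ norm of the tail of the indicator of a hemisphere. So we can choose $K=K(d,\varepsilon)$ such that, for small $\sigma$, the odd function $a$ satisfies
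\begin{equation}\label{eq:a}
|m-a|\le\varepsilon\sqrt D,\qquad\|a\|_{C^1}\le C_\varepsilon\sqrt D,\qquad
\overline{a^2}\le\frac{v_{d-1}^2}{(d+1)^2}\cdot\frac{(2+o(1))D}{dv_d}.
\end{equation}
Let $\phi(y)$ be the multiple of $(r_0^2-|y|^2)_+$ with integral one over $\R^{d-1}$. Then $\int|\nabla\phi|^2=(d^2-1)/(v_{d-1}r_0^{d+1})$, and so
\begin{equation}\label{eq:penalty}
\frac12\,\overline{a^2}\int|\nabla\phi|^2\le\frac{(\lambda+o(1))D}{(d+1)r_0^{d+1}}\le\Big(\frac\lambda2+o(1)\Big)D .
\end{equation}

{\bf Step 3: Two sweeping estimates.} Let $\Sigma_e$ be the graph over $e^\perp$ of $u=u_0+a(e)\phi$, and let $\Sigma'_e$ be the graph of $u=a(e)\phi$. We claim that the means of $\HH^{d-1}$ on these surfaces dominate, in $B_{r_1}$, the densities
\begin{equation}\label{eq:sweep}
W=\frac\lambda{|x|}\Big(1-\frac{C_\varepsilon\sigma}{|x|}\Big)_+\qquad\text{and}\qquad W'=\frac\lambda{|x|+C_\varepsilon\sigma},
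\end{equation}
respectively.

In both cases, the piecewise smooth function $F(x,e)=x\cdot e-u$ satisfies $|\nabla_xF|\ge1$ and $|\nabla_eF|\le|x|+C_\varepsilon\sigma$. Apply the coarea formula to the two projections of the hypersurface $\{F=0\}$. It shows that the mean measure has density at least
\[\frac{\HH^{d-2}(\{e:F(x,e)=0\})}{dv_d\,(|x|+C_\varepsilon\sigma)} .\]
In the first case, $\{e:F(x,e)>0\}$ differs from a hemisphere by a set of measure at most $C_\varepsilon\sigma/|x|$. In the second case $F$ is odd in $e$, so this set is exactly half of the sphere in measure, for almost every $x$. The isoperimetric inequality on $S^{d-1}$, whose equator has measure $\lambda dv_d$, now gives \eqref{eq:sweep}.

Take $\rho$ to be a large multiple of $\sigma$, depending on $\varepsilon$, so that
\begin{equation}\label{eq:rho}
W\ge\frac{7\lambda}{8|x|}\quad\text{for }|x|\ge\rho,\qquad W'\ge\frac\lambda{2\rho}\quad\text{for }|x|<\rho .
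\end{equation}

{\bf Step 4: The competitors.} Fix smooth radial functions $\chi_1,\chi_2\ge0$ on $\R^{d-1}$, of integral one, with disjoint supports in $\{1/10<|y|<1/5\}$. Choose a radial Lipschitz cutoff $\vartheta\in[0,1]$, equal to one for $|y|\le\rho$ and to zero for $|y|\ge1/10$, with
\begin{equation}\label{eq:cap}
\int\vartheta^2+\int|\nabla\vartheta|^2\le C\rho^{d-3}\gamma_d(\rho).
\end{equation}
One can take a fixed cutoff for $d=2$, a logarithmic one for $d=3$, and one which is linear on $[\rho,2\rho]$ for $d\ge4$. Let $\omega$ be the epigraph over $e^\perp$ of $u_0+V$, where $V$ is one of
\[V_1=a\phi+b\chi_1,\qquad V_2=a\phi+b\chi_2,\qquad V_3=a\phi-u_0\vartheta+b\chi_1,\]
and $b=O(\sigma)$. The sets $\omega$ and $\omega_e^0$ differ only inside $B_{r_1}$. Thus
\[|\omega\cap\Omega|=cv_d-\int V+m(e)+O(D).\]
By continuity, in each case and for each $e$ we can choose $b$ with $|\omega\cap\Omega|=cv_d$. Then $\int V=m(e)+O(D)$. By \eqref{eq:a}, $|b|\le2\varepsilon\sqrt D$ for $V_1$ and $V_2$, while $|b|\le2\varepsilon\sqrt D+\int u_0\vartheta$ for $V_3$.

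The Hessian of $\xi\mapsto\sqrt{1+|\xi|^2}$ is at most the identity, and the graph of $u_0$ has mean curvature $p$ in $B$. Hence
\[\HH^{d-1}(\partial\omega\cap B)\le J(cv_d)-p\int V+\frac12\int|\nabla V|^2 .\]
Since $1_\Omega=1_B+f$ and $p=o(1)$, we obtain
\begin{equation}\label{eq:one}
I(\Omega,c)-I(B,c)\le\frac12\int|\nabla V|^2-p\,m(e)+\int_{\partial\omega}f\,d\HH^{d-1}+o(D).
\end{equation}

{\bf Step 5: Averaging.} We average \eqref{eq:one} over $e$ and over $V_1,V_2,V_3$, with weights $\frac12-2\rho$, $\frac12-2\rho$ and $4\rho$. All the bounds used below are independent of the chosen values of $b$.

By \eqref{eq:penalty} and \eqref{eq:cap}, the first term contributes at most
\[\Big(\frac\lambda2+C\varepsilon+o(1)\Big)D+C_\varepsilon\,t^2\sigma^{d-2}\gamma_d(\sigma).\]
If $\sqrt D\le t$, the last summand is at most $C_\varepsilon g_d(s)$. Otherwise it is $o(D)$, because $\sigma^{d-2}\gamma_d(\sigma)\to0$.

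Next, $\overline m=\int f\Pi$, and $\partial\omega=\partial\omega_e^0$ outside $B_{r_1}$. Inside $B_{r_1}$ we have $f\le0$, so we may discard parts of $\partial\omega$. For $V_1$ and $V_2$ we keep the part of $\Sigma_e$ outside the patch. Every point of $\Sigma_e$ is kept at least once, and those with $|x|\ge1/4$ are kept twice. For $V_3$ we keep only $\Sigma_e'\cap B_\rho$. By \eqref{eq:sweep} and \eqref{eq:rho}, the mean density of what is kept is at least
\[
2\lambda\ \text{ for }|x|<\rho,\qquad \tfrac74\lambda-o(1)\ \text{ for }\rho\le|x|<\tfrac14,\qquad \frac\lambda{|x|}-o(1)\ \text{ for }\tfrac14\le|x|<r_1 .
\]
In all three zones this is at least $\lambda(1+w)-o(1)$. So the second and third terms of \eqref{eq:one} together contribute at most
\[\int_{\R^d\setminus B_{r_1}}f\,\mathcal F+\lambda\int_{B_{r_1}}f\,(1+w)+o(D).\]
Subtract $\mathcal F(1)\int f=0$ and use \eqref{eq:F}. As $f\le0$ in $B$ and $f\ge0$ outside, the result is at most $-(\lambda-o(1))D$. Altogether,
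\[I(\Omega,c)-I(B,c)\le-\Big(\frac\lambda2-C\varepsilon-o(1)\Big)D+C_\varepsilon g_d(s).\]
We conclude by choosing first $\varepsilon$ and then $\eta$ small. \hfill$\square$

\smallskip
Theorems \ref{thm:lower} and \ref{thm:upper} prove \eqref{eq:main}.

\begin{rem}
If $\Omega$ contains $B_\rho$, the competitor $V_3$ is not needed and the term $Cg_d(s)$ disappears. In particular, for $s\le\eta$, no domain whose radial function is uniformly close to $1$ beats the ball. This agrees with the star-shaped computations of \cite{BO}.
\end{rem}

\subsection{The case of partitions}

In this section $d=2$. By \cite{CR}, three radii give the minimal partition of the disk into three equal areas. Each interface is counted twice, so $PI(B,(\frac13,\frac13,\frac13))=6$.

\begin{thm}\label{thm:three}
There are $\eta,\kappa>0$ such that every bounded open $\Omega\subset\R^2$ with $|\Omega|=\pi$ and $\A(\Omega)\le\eta$ satisfies
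\[PI\big(\Omega,(\tfrac13,\tfrac13,\tfrac13)\big)\le6-\kappa\,\A(\Omega)^2 .\]
\end{thm}

\emph{Proof:} We keep the origin and the notation $f,w,D,q,\varepsilon$ of the previous proof, with $t=0$. We may assume $D>0$. Identify $\R^2$ with $\mathbb C$, and regard $q$ as a function of the angle $\theta$.

{\bf Step 1: Bent radii.} Let $a$ be the trigonometric polynomial of mean zero such that $-a'$ is the part of $q$ with frequencies $2\le|k|\le K$ not divisible by $3$. Put $\theta_j=\theta+2\pi j/3$. Then $\sum_{j=0}^2a(\theta_j)=0$. As in \eqref{eq:a}, for $K=K(\varepsilon)$ and small $D$ we have $\|a\|_{C^1}\le C_\varepsilon\sqrt D$ and
\begin{equation}\label{eq:a3}
\Big|\int_{\theta_0}^{\theta_1}q+a(\theta_1)-a(\theta_0)\Big|\le\varepsilon\sqrt D,\qquad \overline{a^2}\le\frac14\,\overline{q^2}\le\frac{(1+o(1))D}{4\pi}.
\end{equation}
Approximating $\frac32(1-r^2)_+$, fix a smooth $\phi\ge0$ which is constant for $r$ below a small positive number, vanishes for $r\ge r_0$ with some $r_0\in(1/2,1)$, and satisfies $\int_0^1\phi=1$ and $\int_0^1\phi'^2\le7/2$. Put $r_1=(1+r_0)/2$.

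The three values $a(\theta_j)$ sum to zero, so there is a unique point $z_\theta$ with $z_\theta\cdot ie^{i\theta_j}=a(\theta_j)\phi(0)$ for all $j$. Define
\[\Gamma_\theta=\{e^{i\theta}(r+ia(\theta)\phi(r)):\ r\ge z_\theta\cdot e^{i\theta}\}.\]
The curves $\Gamma_{\theta_j}$ start at $z_\theta$ and divide the plane into three cells. Since $\sum_jz_\theta\cdot e^{i\theta_j}=0$, their total length in $B$ is at most $3+\frac74\sum_ja(\theta_j)^2$.

By \eqref{eq:a3}, each cell meets $\Omega$ in an area within $2\varepsilon\sqrt D$ of $\pi/3$. We make these areas exact by adding bumps of size at most $C\varepsilon\sqrt D$ to two of the curves. As before, we do this in each of two disjoint patches in $1/10<r<1/5$, with weight $1/2$. The mean length in $B$ is then at most $3+\frac{21}4\overline{a^2}+C\varepsilon D$.

{\bf Step 2: Averaging.} Every point $x$ lies on some $\Gamma_\theta$. Otherwise, by continuity, $x$ would belong to the cell following $\Gamma_\theta$ either for all $\theta$ or for none. This is impossible, since the cells following $\Gamma_{\theta_0},\Gamma_{\theta_1},\Gamma_{\theta_2}$ form a partition.

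The Jacobian of $(r,\theta)\mapsto e^{i\theta}(r+ia\phi)$ is $r+a'\phi+a^2\phi\phi'$, whose modulus is at most $|x|+o(1)$. By the area formula, the mean length measure of the three curves dominates the density $\frac3{2\pi}(|x|+o(1))^{-1}$. Outside $B_{r_1}$ it has exactly the density $\frac3{2\pi|x|}$. Discarding the patches costs at most a factor $1/2$, and only in $B_{1/4}$. In $B_{r_1}$ the remaining density is thus at least $\frac3{2\pi}(1+w)-o(1)$.

As in Step 5 above, the mean integral of $f$ over the curves is at most $-(\frac3{2\pi}-o(1))D$. Hence
\[
\frac12PI\big(\Omega,(\tfrac13,\tfrac13,\tfrac13)\big)\le3+\Big(\frac{21}{16\pi}-\frac{24}{16\pi}+C\varepsilon+o(1)\Big)D ,
\]
and the theorem follows for small $\varepsilon$ and $\eta$. \hfill$\square$

\section{Remarks on the optimality of shells}\label{sec:shells}

In dimensions two and three, a single central cavity cannot replace the perforation of Theorem \ref{thm:lower}.

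\begin{prop}\label{prop:shells}
For small $s>0$ and every $r\in(0,1)$, the difference $I(\widehat S_r,c)-I(B,c)$ is at most $Cs^4$ if $d=2$, and at most $Cs^3|\log s|^{-3/2}$ if $d=3$.
\end{prop}

\emph{Proof:} Let $|E_t|=cv_d$, and suppose that the difference is positive. Cutting the shell by a circular cone with vertex at the origin gives
\[
v_{d-1}-Ct^2\le I(\widehat S_r,c)\le v_{d-1}\frac{1-r^{d-1}}{(1-r^d)^{(d-1)/d}}\le v_{d-1}(1-r^{d-1})^{1/d}.
\]
Hence $r^{d-1}\le Ct^2$.

For $d=3$ we improve this bound. Use the graph of $u_0-u_0\vartheta+b\chi_1$ from Step 4 of the proof of Theorem \ref{thm:upper}, with $\rho=\max(r,t)\le Ct$. It crosses the cavity along a disk of area $\pi r^2$. The volume constraint requires $\int(b\chi_1-u_0\vartheta)=O(r^3)$. By \eqref{eq:cap}, after dilation,
\[I(\widehat S_r,c)\le I(B,c)+Cr^3+\frac{Ct^2}{|\log t|}-\pi r^2 .\]
Therefore $r\le Ct|\log t|^{-1/2}$.

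In both dimensions $r=o(t)$, so the optimal cap of volume $c|S_r|$ misses the cavity. It gives $I(\widehat S_r,c)\le\ell^{d-1}J(\ell^{-d}cv_d)$ with $\ell=(1-r^d)^{-1/d}$. By \eqref{eq:scale}, the gain is at most $Cr^d$. \hfill$\square$

\section{Conclusions}

When the convexity constraint is removed from the problem of \cite{BO}, the picture near the ball is as follows.
\begin{itemize}[topsep=0pt,noitemsep]
\item For one phase, the ball is an $L^1$-local maximizer exactly when $c=1/2$. The disk also remains a local maximizer for three equal cells.
\item For $c$ near $1/2$, domains close to the ball can improve on it by an amount of order $g_d(|c-1/2|)$, and by no more.
\item For $d=2,3$ and $c\neq1/2$ close to $1/2$, neither the ball nor any shell is a maximizer. No connected domain with full rotational symmetry is therefore optimal.
\end{itemize}
We have not determined whether the bound of Theorem \ref{thm:upper} holds without the restriction on $\A(\Omega)$, nor whether the supremum in \eqref{eq:main} is attained for $c\ne1/2$.

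\end{document}
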